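\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\setlist[itemize]{leftmargin=*}
\setlist[enumerate]{leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\header}[1]{\vspace{0.8mm}\noindent{\bf #1}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}[1]{\textup{\texttt{#1}}}

\begin{document}

\title[Local Estimation of Nonlinear PageRank]{Local Estimation of
Nonlinear PageRank on Undirected Graphs: Sublinear in the Euclidean Norm,
Hard in the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an undirected graph with $m$ edges and minimum degree $\dmin$, random
walks estimate the PageRank score $\pi(t)$ of a node of degree $d_t$ in the
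optimal time $\Theta(\min(d_t,m^{1/2})/\dmin)$. The known argument depends
on linearity. We show that the bound survives when scores are vectors and
each node applies its own map to what it receives, provided that the maps
are $1$-Lipschitz in the Euclidean norm and inject at most the teleport
mass. For every fixed teleport probability $\alpha$ and accuracy $\eps$, our
algorithm finds the value of this fixed point at $t$ within $\eps\pi(t)$,
with probability $2/3$. It uses $O(\min(d_t,m^{1/2})/\dmin)$ graph queries
and map evaluations in expectation, in any dimension. Under the symmetric
normalization of graph convolutional networks, with error measured against
the corresponding linear score, the bound is the square root of this, hence
$O(m^{1/4})$. Both bounds are optimal for small constant $\eps$. The hidden
factor is large: it is polynomial in $1/(\alpha\eps)$ of degree
$\tilde O(1/\alpha)$.

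The Euclidean hypothesis cannot be dropped. For maps that are $1$-Lipschitz
in the maximum norm, $\Omega(m^{1-\gamma})$ evaluations are necessary in the
worst case, for all fixed $\alpha$, $\gamma>0$ and $\eps\le\alpha/7$,
already in polylogarithmic dimension.
\end{abstract}

\maketitle

\section{Introduction}
PageRank~\cite{page} is the fixed point of a simple propagation rule. Each
node splits its score evenly among its neighbors, a fraction $\alpha$ is
lost, and each node adds $\alpha/n$ to what arrives. A \emph{local}
algorithm estimates the score $\pi(t)$ of one target node while reading
little of the graph. On undirected graphs, Wang~\cite{wang} showed that
$\Theta(\min(d_t,m^{1/2})/\dmin)$ queries are necessary and sufficient for
constant relative error. The optimal algorithm, \alg{BackMC}, averages the
inverse degree of the endpoints of random walks started at $t$.

We study the same task when each node $v$ processes what arrives by a map
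$\phi_v:\R^w\to\R^w$ of its own:
\begin{equation}\label{eq:def}
x(v)=\phi_v\Big((1-\alpha)\sum_{u\in\Nb(v)}
\frac{x(u)}{d_v^{1-r}d_u^{r}}\Big).
\end{equation}
The maps are $1$-Lipschitz and satisfy $\|\phi_v(0)\|\le\alpha/n$. The
exponent $r\in[0,1]$ selects the normalization, and $r=1$ is that of
PageRank. We call $x$ a \emph{nonlinear PageRank}. Let $\pi_r$ be the
solution for the scalar maps $\phi_v(z)=z+\alpha/n$, so that $\pi_1=\pi$.
Then $\|x(t)\|\le\pi_r(t)$ always holds, and we ask for $x(t)$ within
$\eps\pi_r(t)$. For PageRank itself this is the usual relative error.

\header{Theoretical Motivations.}
Local PageRank estimators write the answer as a sum over walks and sample
its terms. Equation~\eqref{eq:def} offers no such sum, because $\phi_v$ acts
on an aggregate, and applying it to one sampled neighbor introduces bias. A
recent study of nonlinear propagation sets random-walk sampling aside
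because it relies on linearity~\cite{bani}. Sampling several neighbors
recursively is expensive in two ways. A single aggregate may need
$m^{1/2}$ samples, and nodes at distance $\Theta(\log m)$ may dominate the
answer. So it is not evident that contraction allows any sublinear
algorithm.

\header{Applications Significance.}
Graph neural networks (GNNs) are the application that
motivates~\cite{wang}. A PageRank estimator serves only models whose
propagation step is linear~\cite{appnp,gbp}. In Equation~\eqref{eq:def} we
may take $\phi_v(z)=\mathrm{ReLU}(Wz+b_v)$ with $\|W\|_2\le1$, and the
exponent $r=1/2$ of graph convolutional networks~\cite{gcn}. This gives a
fixed-point GNN~\cite{scarselli,ignn} with a nonlinearity at every hop,
whose weight matrix $(1-\alpha)W$ can be any matrix of spectral norm below
one.

\subsection{Our Contributions}
In the following statements $\alpha\in(0,1)$ and $\eps$ are constants.
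\begin{itemize}
\item In the Euclidean norm, our algorithm \alg{NBackMC} estimates $x(t)$
with $O\big((\min(d_t,m^{1/2})/\dmin)^r\big)$ expected queries, for all
maps as above and every width $w$ (Theorem~\ref{thm:main}). For $r=1$ this
is the bound of \alg{BackMC}, without even a logarithmic loss.
\item For small $\eps$, this dependence on the graph is optimal for every
$r$ (Theorem~\ref{thm:tight}).
\item In the maximum norm, with $r=1$ and $\eps\le\alpha/7$, the problem
needs $\Omega(m^{1-\gamma})$ map evaluations for every fixed $\gamma>0$, at
polylogarithmic width. At quasi-polynomial width the bound holds even if a
query reveals a node's entire map (Theorem~\ref{thm:hard}).
\end{itemize}
The factor hidden in our upper bound grows exponentially with $1/\alpha$.
We do not claim that it is optimal or that the algorithm is practical, and
we report no experiments.

\section{Preliminaries}
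The graph $G=(V,E)$ is simple and undirected, with $n$ nodes, $m$ edges and
no isolated node. Table~\ref{tbl:not} collects the main symbols.

\begin{table}[t]
\caption{Notation.}\label{tbl:not}
\small
\begin{tabular}{ll}\toprule
{\bf Symbol}&{\bf Meaning}\\\midrule
$\Nb(v),\ d_v,\ \dmin$&neighbors and degree of $v$; minimum degree\\
$\alpha,\ \eps$&teleport probability; accuracy\\
$r,\ w$&normalization exponent; width\\
$\phi_v,\ x(v)$&map and nonlinear PageRank of $v$\\
$\pi_r(v)$&linear score, an upper bound on $\|x(v)\|$\\
$\omega(v)$&the weight $(\dmin/d_v)^r$\\
$f(v)$&mean weight of the endpoint of a walk from $v$\\
$Q,\ X_i$&reweighted chain; its position after $i$ steps\\
\bottomrule
\end{tabular}
\end{table}

\subsection{PageRank and Personalized PageRank}
Before each step, an $\alpha$-discounted walk stops with probability
$\alpha$. Otherwise it moves to a uniform neighbor. The Personalized
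PageRank $\pi(v,u)$ is the probability that such a walk from $v$ stops at
$u$. Put
\[
\omega(u)=(\dmin/d_u)^r,\qquad
f(v)=\sum_{u}\pi(v,u)\,\omega(u)\in(0,1].
\]
Conditioning on the first step gives
\begin{equation}\label{eq:f}
f(v)=\alpha\,\omega(v)+\frac{1-\alpha}{d_v}\sum_{u\in\Nb(v)}f(u).
\end{equation}
Dividing by $n\omega(v)$ shows that
\[
\pi_r(v)=\frac{f(v)}{n\,\omega(v)}
\]
solves Equation~\eqref{eq:def} for $\phi_v(z)=z+\alpha/n$. For $r=1$ this
is the identity behind \alg{BackMC}. We also have
\begin{equation}\label{eq:flow}
f(t)\ge\alpha(1-\alpha)
\Big(\frac{\dmin}{\min(d_t,\sqrt{2m})}\Big)^{r},
\end{equation}
which for $r=1$ is essentially the bound of Wang and Wei~\cite{setpush}.

\begin{proof}[Proof of Inequality~\eqref{eq:flow}]
Equation~\eqref{eq:f} gives $f(v)\ge\alpha\omega(v)$ for all $v$, which
settles the case $d_t\le\sqrt{2m}$. Otherwise the neighbors of $t$ have
mean degree at most $2m/d_t<\sqrt{2m}$. By convexity of $d\mapsto d^{-r}$,
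their mean weight is at least $(\dmin/\sqrt{2m})^r$. Now substitute
$f(u)\ge\alpha\omega(u)$ in Equation~\eqref{eq:f}.
\end{proof}

\subsection{Nonlinear PageRank}
An instance consists of $G$, a target $t$, a norm on $\R^w$, and maps with
\[
\|\phi_v(z)-\phi_v(z')\|\le\|z-z'\|,\qquad\|\phi_v(0)\|\le\alpha/n.
\]
The second condition fixes the unit in which errors are measured. It can
always be met by replacing every $\phi_v$ with $\lambda\phi_v(\cdot/\lambda)$
for a small $\lambda>0$.

Define a Markov chain on $V\cup\{\bot\}$, with $\bot$ absorbing, by
\[
Q(v,u)=\frac{(1-\alpha)f(u)}{d_vf(v)}\quad(u\in\Nb(v)),\qquad
Q(v,\bot)=\frac{\alpha}{n\pi_r(v)}.
\]
The rows sum to one by Equation~\eqref{eq:f}. This is the Doob transform of
the discounted walk by $f$. With $z(v)=x(v)/\pi_r(v)$ and $z(\bot)=0$,
Equation~\eqref{eq:def} becomes
\begin{equation}\label{eq:z}
z(v)=\frac1{\pi_r(v)}\,\phi_v\Big(\pi_r(v)\sum_uQ(v,u)z(u)\Big).
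\end{equation}
Since $Q(v,\bot)>0$, the right side is a contraction for
$\max_v\|z(v)\|$. If all $\|z(u)\|\le1$, its norm is at most
$Q(v,\bot)+\sum_{u\in V}Q(v,u)=1$. Hence the solution exists, is unique,
and satisfies $\|x(v)\|\le\pi_r(v)$.

Let $X_0=t,X_1,\dots$ follow $Q$, and read $1/f(\bot)$ as $0$. From
$\sum_{u\in\Nb(v)}Q(v,u)/f(u)=(1-\alpha)/f(v)$ we get by induction
\begin{equation}\label{eq:decay}
\Pr\{X_i\ne\bot\}\le\E\Big[\frac1{f(X_i)}\Big]
=\frac{(1-\alpha)^i}{f(t)}.
\end{equation}

\subsection{Computational Model}
We use the graph oracle of~\cite{wang}. A query returns the degree of a
node, its $i$-th neighbor, or a uniformly random node. We add an
\emph{evaluation} query, which takes $v$ and $z$ and returns $\phi_v(z)$.
Queries may name only $t$ and nodes returned earlier. The algorithm is given
$n,\dmin,\alpha,r$ and $\eps$. It \emph{solves} an instance if it outputs
$\hat x$ with $\|\hat x-x(t)\|\le\eps\pi_r(t)$ with probability at least
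$2/3$. Its \emph{cost} counts queries, real arithmetic, random choices and
operations on vectors in $\R^w$, each as one unit. Our lower bounds count
queries only.

\section{Related Work}
Earlier work falls into three groups. Table~\ref{tbl:cmp} lists the closest
bounds.

\begin{table}[t]
\caption{Cost of estimating one node's value within $\eps\pi(t)$ on
undirected graphs, for $r=1$, constant $\alpha$ and small constant $\eps$.}
\label{tbl:cmp}
\small
\begin{tabular}{lll}\toprule
{\bf Method}&{\bf Maps}&{\bf Bound}\\\midrule
Global iteration&any norm&$O(m\log n)$\\
\alg{SetPush}~\cite{setpush}&PageRank&$O(\log n\cdot\min(d_t,m^{1/2}))$\\
\alg{BackMC}~\cite{wang}&PageRank&$\Theta(\min(d_t,m^{1/2})/\dmin)$\\
\midrule
Theorems~\ref{thm:main}, \ref{thm:tight}&Euclidean&
$\Theta(\min(d_t,m^{1/2})/\dmin)$\\
Theorem~\ref{thm:hard}&maximum norm&$\Omega(m^{1-\gamma})$\\
\bottomrule
\end{tabular}
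\end{table}

The first group concerns linear PageRank. The symmetry of walks on
undirected graphs was exploited in~\cite{lbg,setpush,wang}. Bertram and
Jensen~\cite{bj} give tight bounds under further query types, and Cui, Wei
and Yang~\cite{cwy} treat the dependence on $\alpha$ for single-pair
queries. On directed graphs the worst-case cost is
$\Theta(n^{1/2}m^{1/4})$~\cite{wwwy}, and instance optimality is studied
in~\cite{tw}.

The second group concerns nonlinear propagation. Neighbor sampling was
popularized by GraphSAGE~\cite{sage}. Sato, Yamada and Kashima~\cite{sato}
prove that about $\eps^{-2L}$ queries suffice for an $L$-layer network.
Their analysis needs the rescaled messages to be bounded, which for degree
normalization means bounded degree ratios. Banihashem et al.~\cite{bani}
maintain the fixed point of a nonlinear contraction under edge updates, and
bound the amortized update time.

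The third group concerns nested expectations, where the main tool is
multilevel Monte Carlo~\cite{heinrich,giles}. Syed and Wang~\cite{syed}
obtain cost near $\eps^{-2}$ at fixed depth, with a factor exponential in
the depth. Beck, Jentzen and Kruse~\cite{bjk} avoid this factor when the
maps are small perturbations of the identity. Beck et al.~\cite{bjkk} solve
contractive fixed-point equations at cost polynomial in the inverse
additive error, with an exponent that depends on the contraction factor. We
know of no earlier sublinear bound for Equation~\eqref{eq:def} with $r=1$
on general undirected graphs.

\section{Algorithm}\label{sec:alg}
In this section the norm is Euclidean.

\begin{theorem}\label{thm:main}
Let $\alpha,\eps\in(0,1)$ and $r\in[0,1]$. \alg{NBackMC} solves every
Euclidean instance, of any width, at expected cost at most
\[
\Big(\frac2{\alpha\eps}\Big)^{O(\alpha^{-1}\log^2(2/\alpha))}
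\cdot\frac1{f(t)} .
\]
For constant $\alpha$ and $\eps$ this is
$O\big((\min(d_t,m^{1/2})/\dmin)^r\big)$.
\end{theorem}

The plan is to work with Equation~\eqref{eq:z}, where constant additive
accuracy suffices. A step of $Q$ from $v$ costs about $1/f(v)$ discounted
walks. By Equation~\eqref{eq:decay}, a step at depth $i$ therefore costs
about $(1-\alpha)^i/f(t)$ on average. We design a recursion whose number of
calls at depth $i$ grows only like $e^{\alpha i/2}$, however deep it runs.
The total cost is then a convergent series times $1/f(t)$.

\header{Sampling primitives.}
A \emph{trial} from $v$ runs a discounted walk from $v$ and accepts with
probability $\omega(u)$, where $u$ is the endpoint. It accepts with
probability $f(v)$ and has expected cost $O(1/\alpha)$.
\begin{itemize}
\item $\alg{Next}(v)$ repeats trials until one accepts. It returns the
second node of that walk, or $\bot$ if the walk made no step. A trial moves
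first to $u$ and accepts with probability $(1-\alpha)f(u)/d_v$, so the
output has law $Q(v,\cdot)$.
\item $\alg{Scale}(v,i)$ repeats trials until $R_i$ of them accept. If this
takes $S$ trials, it returns the estimate $p=R_i/(Sn\omega(v))$ of
$\pi_r(v)$.
\end{itemize}
As $S$ is a sum of $R_i$ independent geometric variables, the ratio
$\pi_r(v)/p=f(v)S/R_i$ has mean $1$ and variance at most $1/R_i$. Thus
\begin{equation}\label{eq:scale}
\E\,|1-\pi_r(v)/p|\le R_i^{-1/2}.
\end{equation}
By Wald's identity, the two procedures have expected costs
$O(1/(\alpha f(v)))$ and $O(R_i/(\alpha f(v)))$. Let $\psi_{v,p}(z)$ be the
projection of $\phi_v(pz)/p$ onto the unit ball. This map is $1$-Lipschitz
for every $p>0$.

\header{Parameters.}
Let $\theta\le1/4$ be the largest power of $1/2$ with
\begin{equation}\label{eq:theta}
\theta\,(1+4\ln M)\le\alpha/2,\qquad\text{where }M=256/\theta^2.
\end{equation}
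Then $\theta=\Theta(\alpha/\log(2/\alpha))$. Set $\eta=\eps/42$ and
\begin{gather*}
q=1-2\theta,\qquad N=32/\theta,\qquad s_i=-\lfloor4\theta i\rfloor,\\
R_i=\lceil(i+1)^4/\eta^2\rceil,\qquad
K=\lceil(2/\theta)\ln(\theta^{-3}\eta^{-2})\rceil,\\
H=\lceil\alpha^{-1}\ln(d_t/(\alpha\eta))\rceil .
\end{gather*}

\header{The recursion.}
Algorithm~\ref{alg:main} calls \alg{Sweep} (Algorithm~\ref{alg:sweep}). A
call at depth $i$ draws one successor and keeps it through the rounds
$s_i,\dots,k$. Round numbers may be negative: deeper calls start earlier,
by one round for every $1/(4\theta)$ levels. In round $j$ the call receives
a vector $g^j$ from its successor and adds a correction $c^j$ before
applying its map. The correction is updated so that $(1-\theta)g^j+c^j$
approaches the mean over \emph{all} successors.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\alg{NBackMC}(t)$}\label{alg:main}
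$p\gets\alg{Scale}(t,0)$\;
$y^K\gets$ the last $y$-output of $\alg{Sweep}(t,p,0,K)$\;
\Return $\hat x=p\cdot y^K$\;
\end{algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\alg{Sweep}(v,p,i,k)$}\label{alg:sweep}
\KwIn{node $v$, scale $p$, depth $i<H$, last round $k\ge s_i$}
\KwOut{$y^j$ and $o^j$ for $s_i\le j\le k$, with $o^{s_i-1}=0$}
$u\gets\alg{Next}(v)$\;
\eIf{$u=\bot$ or $i+1=H$}{$g^j\gets0$ for $s_i\le j\le k$\;}{
$(g^j)\gets$ the $y$-outputs of
$\alg{Sweep}(u,\alg{Scale}(u,i+1),i+1,k)$\;}
$c^{s_i}\gets0$\;
\For{$j$ from $s_i$ to $k$}{
 $y^j\gets\psi_{v,p}\big((1-\theta)g^j+c^j\big)$\;
 $o^j\gets2\theta(1-\theta)g^j-qc^j$\;
 \If{$j<k$}{
  $\mu^j\gets0$\;
  \For{$h$ from $s_i$ to $j$}{
   make $N^{j-h+1}$ independent calls $\alg{Sweep}(v,p,i,h)$ and add the
   average of their values $o^h-o^{h-1}$ to $\mu^j$\;}
  $c^{j+1}\gets2\mu^j-o^j$\;}}
\end{algorithm}

The update of $c$ reflects $o$ about an estimate of its conditional mean.
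Alternating a nonexpansive map with a reflection is the pattern of
Peaceman--Rachford splitting~\cite{lm}. Alternating computation along a
path with averaging across paths is the pattern of progressive
hedging~\cite{rw}. The way in which a small part of the signal is diverted
into a recycled state was suggested by the transducers of Belovs, Jeffery
and Yolcu~\cite{bjy}. The estimator $\mu^j$ is a multilevel telescoping sum,
as in~\cite{bjkk}.

\subsection{Analysis}
For the analysis, let calls continue at $\bot$ down to depth $H-1$, with
$\psi\equiv0$ and at no cost. Such calls return only zeros, so no output
changes. The tree of calls is now finite and has a deterministic shape. The
node of any fixed call at depth $i$ is distributed as $X_i$.

Let $\sigma_i=(X_i,p_i)$ be the nodes and scales along the chain of
successors of the top call. They form a Markov chain. Write
$y_i^j,o_i^j,c_i^j,\mu_i^j$ for the variables of the call at depth $i$ on
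this chain, and set $y_H^j=0$. Define reference values by $y_H^*=0$ and
\[
\bar y_i=\E[y_{i+1}^*\mid\sigma_i],\qquad
y_i^*=\psi_{\sigma_i}(\bar y_i).
\]
We show that $y_0^*$ is close to $z(t)$, that $y_0^K$ is close to $y_0^*$,
and that there are few calls.

\begin{lemma}\label{lem:ref}
$\E\|y_0^*-z(t)\|\le5\eta$.
\end{lemma}
\begin{proof}
Suppose $\sigma_i=(v,p)$ with $v\ne\bot$. Write $\pi=\pi_r(v)$ and
$\bar z=\E[z(X_{i+1})\mid\sigma_i]$. Equation~\eqref{eq:z} says
$z(v)=\phi_v(\pi\bar z)/\pi$. Both $\bar z$ and $z(v)$ lie in the unit
ball, so
\begin{align*}
\|\psi_{v,p}(\bar z)-z(v)\|
&\le\frac{\|\phi_v(p\bar z)-\phi_v(\pi\bar z)\|}{p}
+\Big|\frac\pi p-1\Big|\,\|z(v)\|\\
&\le2\,|1-\pi/p|.
\end{align*}
Let $e_i=\E\|y_i^*-z(X_i)\|$. The Lipschitz property, Jensen's inequality
and Inequality~\eqref{eq:scale} give $e_i\le e_{i+1}+2\eta/(i+1)^2$. Since
$f(t)\ge\alpha/d_t$, Equation~\eqref{eq:decay} gives
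$e_H\le e^{-\alpha H}d_t/\alpha\le\eta$. Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:conv}
$\E\|y_0^K-y_0^*\|^2\le\eta^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: the stationary state.}
Put $\xi_i=y_{i+1}^*-\bar y_i$, so that $\E[\xi_i\mid\sigma_i]=0$, and let
\[
c_i^*=\theta\bar y_i-(1-\theta)\xi_i,\qquad
o_i^*=\theta\bar y_i+(1-\theta)\xi_i .
\]
Substitution shows that
\begin{gather*}
(1-\theta)y_{i+1}^*+c_i^*=\bar y_i,\qquad
2\theta(1-\theta)y_{i+1}^*-qc_i^*=o_i^*,\\
c_i^*=2\E[o_i^*\mid\sigma_i]-o_i^* .
\end{gather*}
So the starred values obey the updates of \alg{Sweep} with exact means. By
orthogonality of $\bar y_i$ and $\xi_i$, both $\E\|c_i^*\|^2$ and
$\E\|o_i^*\|^2$ are at most $\E\|y_{i+1}^*\|^2\le1$. A prefix $\delta$
denotes the difference from the starred value, as in
$\delta c_i^j=c_i^j-c_i^*$.

\emph{Step 2: one round contracts.}
Let $\Lambda=(1-\theta)^2/q$, so that $1\le\Lambda\le1+2\theta^2$. For all
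vectors $g,c$ we have
\begin{multline}\label{eq:energy}
2\theta\|(1-\theta)g+c\|^2+\tfrac1q\|2\theta(1-\theta)g-qc\|^2\\
=\|c\|^2+2\theta\Lambda\|g\|^2,
\end{multline}
because the cross terms cancel. Let $I_j=\{0\le i<H:s_i\le j\}$ be the set
of depths active in round $j$. It is a final segment of
$\{0,\dots,H-1\}$. For $i\in I_j$, apply Equation~\eqref{eq:energy} to
$g=\delta y_{i+1}^j$ and $c=\delta c_i^j$. As $\psi_{\sigma_i}$ is
$1$-Lipschitz,
\[
2\theta\|\delta y_i^j\|^2+\tfrac1q\|\delta o_i^j\|^2
\le\|\delta c_i^j\|^2+2\theta\Lambda\|\delta y_{i+1}^j\|^2 .
\]
Multiply by $\Lambda^i$ and sum over $I_j$. The $y$-terms telescope, and
$\delta y_H^j=0$. With
\[
a_j=\sum_{i\in I_j}\Lambda^i\,\E\|\delta c_i^j\|^2,\qquad
b_j=\sum_{i\in I_j}\Lambda^i\,\E\|\delta o_i^j\|^2,
\]
and since $0\in I_K$, we obtain
\begin{equation}\label{eq:round}
b_j\le qa_j,\qquad 2\theta\,\E\|\delta y_0^K\|^2\le a_K .
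\end{equation}

\emph{Step 3: the sampling error.}
The outputs of a call in the rounds up to $h$ have the same law for every
last round $k\ge h$. This follows by induction from depth $H-1$ to depth
$0$: those outputs use only the successor's rounds up to $h$, and auxiliary
calls whose arguments do not involve $k$. Hence the expectation of
$\mu_i^j$ telescopes to
$\E[\mu_i^j\mid\sigma_i]=\E[o_i^j\mid\sigma_i]$. For $i\in I_j$ and $j<K$,
write
\[
\delta c_i^{j+1}
=\big(2\E[\delta o_i^j\mid\sigma_i]-\delta o_i^j\big)
+2\big(\mu_i^j-\E[\mu_i^j\mid\sigma_i]\big).
\]
The first term has the same second moment as $\delta o_i^j$. Given
$\sigma_i$, the second term has mean zero and is independent of the first.
The calls inside $\mu_i^j$ are independent given $\sigma_i$, so
\begin{multline}\label{eq:noise}
\E\|\delta c_i^{j+1}\|^2\le\E\|\delta o_i^j\|^2\\
+4\sum_{h=s_i}^jN^{h-j-1}\,\E\|o_i^h-o_i^{h-1}\|^2 .
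\end{multline}

Let $\nu_j=\sum_{i\in I_j\setminus I_{j-1}}\Lambda^i$ be the weight of the
depths that start in round $j$. At such a depth $c_i^j=o_i^{j-1}=0$, so
$\E\|\delta c_i^j\|^2\le1$ and $\E\|\delta o_i^{j-1}\|^2\le1$. Use
$\|o^h-o^{h-1}\|^2\le2\|\delta o^h\|^2+2\|\delta o^{h-1}\|^2$ in
Inequality~\eqref{eq:noise}, and sum with weights $\Lambda^i$:
\begin{equation}\label{eq:rec}
a_{j+1}\le\nu_{j+1}+b_j+8\sum_{h\le j}N^{h-j-1}(b_h+b_{h-1}+\nu_h).
\end{equation}

\emph{Step 4: solving the recurrence.}
Let $\rho=e^{-\theta/2}$ and $A=2/\theta^2$. No depth starts after round
$0$. At most $1/(4\theta)$ depths start in a round $j\le0$. Each of them
satisfies $i<(1-j)/(4\theta)$, hence $\Lambda^i\le\rho^{j-1}$. Therefore
$\nu_j\le\rho^j/\theta=(\theta/2)A\rho^j$ for all $j$.

We claim that $a_j\le A\rho^j$ for all $j\le K$. This is trivial while
$I_j$ is empty. Assume it up to some $j<K$. Since $q\le\rho$, for $h\le j$
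we have
\[
b_h+b_{h-1}+\nu_h\le(q+q/\rho+\theta/2)A\rho^h\le2A\rho^h .
\]
As $N\rho\ge2$, the last term of Inequality~\eqref{eq:rec} is at most
$32A\rho^j/N=\theta A\rho^j$. Thus
\[
a_{j+1}\le(\theta/2+q+\theta)A\rho^j=(1-\theta/2)A\rho^j\le A\rho^{j+1}.
\]
Now Inequality~\eqref{eq:round} gives
$\E\|\delta y_0^K\|^2\le\theta^{-3}\rho^K\le\eta^2$.
\end{proof}

\begin{lemma}\label{lem:calls}
There are at most $2M^Ke^{\alpha i/2}$ calls at depth $i$.
\end{lemma}
\begin{proof}
Let $C(i,h)$ count the calls at depth $i$ with last round $h$. Then
$C(i,K)=1$. A call with last round $k$ makes one successor call with the
same last round. For each $h<k$ it makes at most
$\sum_{j=h}^{k-1}N^{j-h+1}\le2N^{k-h}$ calls with last round $h$ at its own
depth. So for $h<K$,
\[
C(i,h)\le C(i-1,h)+2\sum_{k=h+1}^{K}N^{k-h}C(i,k),
\]
where $C(-1,h)=0$. Since $N/M=\theta/8$, we have
\[
e^{-\theta}+2\sum_{l\ge1}(N/M)^l\le e^{-\theta}+\theta/2\le1.
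\]
Induction on increasing $i$ and decreasing $h$ now gives
$C(i,h)\le e^{\theta i}M^{K-h}$. Only $h\ge s_i\ge-4\theta i$ occurs, so
the total at depth $i$ is at most $2e^{\theta i}M^{K+4\theta i}$. Apply
Inequality~\eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the scale at the root, and let
\[
Z=\|y_0^K-z(t)\|+|1-\pi_r(t)/p|.
\]
Lemmas~\ref{lem:ref} and~\ref{lem:conv} and Inequality~\eqref{eq:scale}
give $\E Z\le7\eta$. By Markov's inequality, $Z\le21\eta=\eps/2$ with
probability at least $2/3$. In that case $p\le2\pi_r(t)$, and
\[
\|\hat x-x(t)\|\le p\|y_0^K-z(t)\|+|p-\pi_r(t)|=pZ\le\eps\pi_r(t).
\]

Charge to each call its \alg{Next}, the \alg{Scale} that was run for it (if
any), its at most $K+i+1$ rounds, and the work of averaging its result. At
a node $v\ne\bot$ and depth $i$, this has expectation
$O((R_i/\alpha+K+i)/f(v))$. By Lemma~\ref{lem:calls} and
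Equation~\eqref{eq:decay}, the expected total is
\[
O\Big(\frac{M^K}{f(t)}\sum_{i\ge0}e^{-\alpha i/2}
\Big(\frac{R_i}\alpha+K+i\Big)\Big)
=O\Big(\frac{KM^K}{\alpha^6\eps^2f(t)}\Big).
\]
Finally, $K\ln M=O(\alpha^{-1}\log^2(2/\alpha)\log(2/(\alpha\eps)))$. The
last claim of the theorem follows from Inequality~\eqref{eq:flow}.
\end{proof}

\header{Remarks.}
The algorithm does not need $m$. Any known lower bound on the minimum degree
that is at least $1$ may replace $\dmin$ throughout. To reach failure
probability $p_f$, make $O(\log(1/p_f))$ runs with accuracy $\eps/3$ and
return the output whose median distance to all outputs is smallest.

The proof uses each map only at its own depth. It therefore applies
unchanged to a layered network, in which $x_i(v)$ is computed from
$x_{i+1}$ by Equation~\eqref{eq:def} with a map $\phi_{i,v}$ satisfying the
same two conditions, and $x_L=0$. The cost of estimating $x_0(t)$ within
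$\eps\pi_r(t)$ then obeys the same bound for every $L$.

\subsection{Comparison with Previous Methods}
\alg{BackMC} corresponds to the first line of Algorithm~\ref{alg:main}: for
PageRank, $z\equiv1$ and only the scale is unknown. A general method for
nested expectations could be run on the ordinary walk, with the values
$n\omega(v)x(v)$. It would need additive accuracy $\eps f(t)$, which for
$r=1$ can be of order $m^{-1/2}$. Even a bound quadratic in the inverse
accuracy would then give only $O(m)$.

Passing to $Q$ removes this loss, but does not suffice. With a fixed fan-out
of $k\ge2$, Equation~\eqref{eq:decay} leads to the series
$\sum_ik^i(1-\alpha)^i$, which diverges for $\alpha\le1/2$. The recursion
must grow more slowly than $(1-\alpha)^{-i}$, and its upper levels must not
grow with $H$. Identity~\eqref{eq:energy} provides the first property, and
the staggered starting rounds $s_i$ provide the second. That identity needs
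an inner product. Theorem~\ref{thm:hard} shows that no argument can give
the same bound for general norms.

\section{Lower Bounds}
Letters other than those of Table~\ref{tbl:not} are reused in this section.
Every hard distribution below hides a uniform bit that a correct output
reveals. An algorithm that solves all its instances, when stopped after
$12$ times its expected number of queries, guesses the bit with probability
at least $7/12$. It therefore suffices to rule out this success probability
under a fixed query budget.

\subsection{The Euclidean Norm}
\begin{theorem}\label{thm:tight}
Let $r\in[0,1]$ and $\eps<\alpha^2(1-\alpha)/15$. For all integers
$1\le d\le D$ there is a family of instances with $w=1$, $\dmin=d$,
$d_t=\Theta(D)$ and $m=\Theta(D^2)$ such that any algorithm solving all of
them makes $\Omega((D/d)^r)$ expected queries on one of them.
\end{theorem}

The construction adapts the one that Wang~\cite{wang} gave for $r=1$.

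\begin{proof}
Join $t$ to all nodes of one $D$-clique and of $\lceil(D/d)^{1-r}\rceil$
disjoint $d$-cliques. Call the $k$ nodes of the latter \emph{light}. Then
$D^{1-r}d^r\le k\le2D^{1-r}d^r$ and $D\le d_t\le3D$. Name the nodes and
order the adjacency lists at random. Let $\phi_t$ be the identity. Let
$\phi_v\equiv\beta\alpha/n$ on light nodes, for a hidden sign $\beta$, and
$\phi_v\equiv0$ on the rest. Then
\[
\beta x(t)=\frac{\alpha(1-\alpha)k}{n\,d_t^{1-r}d^r}
\ge\frac{\alpha(1-\alpha)}{3n}.
\]
A discounted walk from $t$ reaches a light node with probability at most
$k/(\alpha d_t)$, so
\[
\pi_r(t)\le\frac{d_t^r}{n}\Big(\frac1{D^r}+\frac{k}{\alpha d_td^r}\Big)
\le\frac5{\alpha n}.
\]
A correct output thus has sign $\beta$. Until a light node is returned, all
answers are independent of $\beta$, and each of the first $D/2$ queries
returns one with probability at most $2k/D\le4(d/D)^r$. With
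$(D/d)^r/50$ queries, the success probability is at most $0.54<7/12$.
\end{proof}

\subsection{The Maximum Norm}
Now the Lipschitz condition, the bound on $\phi_v(0)$ and the error all
refer to $\|\cdot\|_\infty$.

\begin{theorem}\label{thm:hard}
Fix $\alpha\in(0,1)$, $\gamma\in(0,1)$ and $\eps\le\alpha/7$, and let
$r=1$. In each of the following settings there are, for infinitely many
$m$, a graph with $m$ edges and a target on which solving all maximum-norm
instances takes $\Omega(m^{1-\gamma})$ expected queries in the worst case,
even if the graph is known.
\begin{enumerate}[label=(\alph*)]
\item The width is $(\log m)^{O(1)}$, and maps are accessed by evaluation.
\item The width is $\exp((\log m)^{O(1)})$, and a query to $v$ returns a
complete description of $\phi_v$.
\end{enumerate}
The implied constants depend on $\alpha$ and $\gamma$.
\end{theorem}

We first sketch the idea. Each node has a key, which is a polynomial, and
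each neighbor holds one share of it in Shamir's scheme~\cite{shamir}. A
neighbor votes for every key consistent with its share. In the maximum norm
these votes do not compete for length, so the true key wins by almost the
full strength of the signal. Yet a few neighbors do not identify it. Access
to nodes therefore spreads as in bootstrap percolation. A standard edge
count (compare~\cite{cfkr}) shows that in a locally sparse graph it reaches
the target only after involving very many nodes.

\header{Common setup.}
We use the variables $y(v)=nx(v)/d_v$ and the maps
$\chi_v(z)=(n/d_v)\phi_v(d_vz/n)$. Equation~\eqref{eq:def} becomes
\begin{equation}\label{eq:y}
y(v)=\chi_v\Big(\frac{1-\alpha}{d_v}\sum_{u\in\Nb(v)}y(u)\Big).
\end{equation}
The conditions are that $\chi_v$ is $1$-Lipschitz and
$\|\chi_v(0)\|_\infty\le\alpha/d_v$. Our graphs have $\dmin=1$, so the
permitted error in $y(t)$ is $\eps f(t)$.

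Let $\Gamma$ be a graph with layers $0,\dots,L$ and edges between
consecutive layers only. Its \emph{$D$-blow-up} $G$ is built as follows.
Each vertex outside layer $L$ is replaced by $D$ copies, and each edge
between such vertices by a complete bipartite graph. For each edge $uv$
with $v$ in layer $L$, each copy of $u$ gets $D$ private neighbors of degree
one, which we call copies of $v$. Thus $m=D^2|E(\Gamma)|$. The target $t$
is a copy of a vertex $v_0$ in layer $0$. A walk that avoids layer $L$ ends
at a node of degree at least $D$, so
\begin{equation}\label{eq:fup}
f(t)\le1/D+\Pr\{\text{the walk from $t$ reaches layer $L$}\}.
\end{equation}
All copies of a vertex get the same map, and in layer $L$ this is a constant
of norm at most $\alpha$. By uniqueness, copies have equal values, and these
satisfy Equation~\eqref{eq:y} on $\Gamma$. We may therefore regard queries
as made to vertices of $\Gamma$.

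Let $\mathcal P$ be the set of polynomials of degree at most $k$ over a
finite field $\F$. A \emph{block} is a group of coordinates indexed by
$\mathcal P$. For the vector $\zeta$ in a block, define the margin
\[
\mathrm{mar}_P(\zeta)=\max\Big\{0,\ \tfrac12\Big(\zeta[P]
-\max_{P'\ne P}\zeta[P']\Big)\Big\}.
\]
It is $1$-Lipschitz in the maximum norm, and it is positive only if $P$ is
the unique maximizer of $\zeta$. For $\lambda,s\in\F$, let
$\mathrm{vote}(\lambda,s)$ have entry $+1$ at $P$ if $P(\lambda)=s$, and
$-1$ otherwise. Suppose that the $\lambda_u$ are distinct and all
$a_u\ge0$. Distinct polynomials in $\mathcal P$ agree at no more than $k$
points, so
\begin{equation}\label{eq:vote}
\mathrm{mar}_P\Big(\sum_ua_u\,\mathrm{vote}(\lambda_u,P(\lambda_u))\Big)
\ge\min_{|J|\le k}\sum_{u\notin J}a_u .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Define $\mu>0$ by $\cosh\mu=1/(1-\alpha)$. Fix an integer $h\ge2$ with
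$e^{2\mu}\le h^{\gamma/2}$. For large $L$, set
\begin{gather*}
k=2h-1,\qquad\Delta=kL^2,\qquad T=(L+1)\Delta,\\
Z=18Th^L,\qquad D=\lceil\cosh(L\mu)\rceil .
\end{gather*}

\emph{The graph.}
Each layer of $\Gamma$ has $\Delta$ \emph{types}, with $Z$ vertices of each
type. Any two types in consecutive layers are joined by a perfect matching.
So a vertex has exactly one neighbor of each type in the adjacent layers.

We choose the matchings so that every set of $s$ vertices, $1\le s\le h^L$,
spans fewer than $2s$ edges. To see that this is possible, take independent
uniform matchings. Any $2s$ given pairs are all edges with probability at
most $(Z-2s)^{-2s}\le(2/Z)^{2s}$. The probability of a violating set of
size $s$ is therefore at most
\[
\Big(\frac{eTZ}s\Big)^s\Big(\frac{es}4\Big)^{2s}\Big(\frac2Z\Big)^{2s}
=\Big(\frac{e^3Ts}{4Z}\Big)^s\le3^{-s},
\]
and these terms sum to less than one. The $D$-blow-up has
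$m=D^2L\Delta^2Z$ edges, so $h^L\le m\le h^{(1+\gamma)L}$ for large $L$. In
particular $h^L\ge m^{1-\gamma}$.

\emph{The maps.}
Take a field with $T\le|\F|\le2T$, and label the types by distinct field
elements. Let $\lambda_u$ be the label of the type of $u$. The coordinates
form one block for each pair of a type and an index $l\in\{1,\dots,L\}$,
and there is one extra coordinate. The width is
$1+TL|\F|^{k+1}=(\log m)^{O(1)}$.

Each vertex $v$ gets independent uniform keys
$P_{v,1},\dots,P_{v,L}\in\mathcal P$. Define a vector $\sigma_u$ for each
vertex $u$. For every neighbor $v$ of $u$ and every $l$, its block
$(\mathrm{type}(v),l)$ is $\mathrm{vote}(\lambda_u,P_{v,l}(\lambda_u))$. If
$u=v_0$, its extra coordinate is a hidden uniform sign $\beta$. All other
entries are zero. In layer $L$ let $\chi_v\equiv\alpha\sigma_v$. Elsewhere
let
\[
\chi_v(z)=\Big(\min_{l}\ \mathrm{mar}_{P_{v,l}}
\big(z_{(\mathrm{type}(v),l)}\big)\Big)\,\sigma_v .
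\]
These maps are $1$-Lipschitz and vanish at $0$.

\emph{The signal reaches the target.}
By the form of the maps, $y(v)=a_v\sigma_v$ with $a_v\ge0$, and
$a_v=\alpha$ in layer $L$. In the other layers,
Inequality~\eqref{eq:vote} gives
\[
a_v\ge\frac{1-\alpha}{\deg_\Gamma(v)}\min_{|J|\le k}
\sum_{u\in\Nb_\Gamma(v)\setminus J}a_u .
\]
Let $\kappa=(1-\alpha)(1-k/\Delta)$, define $\mu'>0$ by
$\cosh\mu'=1/\kappa$, and put $g_j=\alpha\cosh(j\mu')/\cosh(L\mu')$. Then
$g_L=\alpha$, $g_0=\kappa g_1$, and $g_j=\kappa(g_{j-1}+g_{j+1})/2$ for
$0<j<L$. Let $b\ge0$ be the maximum of $g_{\mathrm{layer}(v)}-a_v$ over all
vertices. A set $J$ removes at most a $k/\Delta$ fraction of the neighbors
in each adjacent layer. Hence $a_v\ge g_{\mathrm{layer}(v)}-(1-\alpha)b$
for every $v$. This gives $b\le(1-\alpha)b$, so $b=0$.

Since $\mu'-\mu=O(L^{-2})$, for large $L$ we get
\[
a_{v_0}\ge\frac{\alpha}{\cosh(L\mu')}\ge\frac{\alpha}{2\cosh(L\mu)}.
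\]
The probability that a discounted walk from layer $j$ reaches layer $L$
obeys the same recurrence with $1-\alpha$ in place of $\kappa$. It
therefore equals $\cosh(j\mu)/\cosh(L\mu)$. By Inequality~\eqref{eq:fup},
$f(t)\le2/\cosh(L\mu)$. Thus $a_{v_0}\ge\alpha f(t)/4>\eps f(t)$, and the
extra coordinate of a correct output has sign $\beta$.

\emph{Few queries do not reveal the sign.}
Consider an algorithm with fewer than $h^L$ queries, and run it against the
following censored oracle. A queried vertex is \emph{opened} if it lies in
layer $L$ or has at least $k+1$ neighbors that were opened earlier. Queries
to opened vertices are answered truthfully, and all others receive $0$.
When $u$ is opened, we also disclose its keys and $\sigma_u$, which
determine $\chi_u$.

Suppose that a query to $v$ is censored. All that has been disclosed about
the keys of $v$ is their values at $k$ or fewer points. Given the history,
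these keys are therefore independent, and each is uniform on a set of at
least $|\F|$ polynomials. The true answer is nonzero only if all $L$ keys
are the unique maximizers of their blocks in the queried vector. This has
probability at most $|\F|^{-L}$. So the true and the censored runs differ
with probability at most $h^L|\F|^{-L}\le2^{-L}$.

Let $S_j$ be the set of vertices in layers $0,\dots,j$ that the censored run
opens. For $j<L$, each vertex of $S_j$ has at least $k+1=2h$ edges to
vertices of $S_{j+1}$ that were opened before it. No edge is counted twice,
since each is charged to its later endpoint. If $S_j$ is nonempty, local
sparsity gives
\[
2h|S_j|\le|E(S_{j+1})|<2|S_{j+1}|.
\]
Opening $v_0$ would thus force $|S_L|>h^L$, which exceeds the budget. Hence
the censored run is independent of $\beta$. The success probability is at
most $1/2+2^{-L}<7/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
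Fix an integer $C\ge2/\gamma$. For large $L$, set $k=L^C$, $\Delta=kL$ and
$D=\lceil(1-\alpha)^{-L}\rceil$. Let $\Gamma$ be the complete $\Delta$-ary
tree of depth $L$ with root $v_0$. Its $D$-blow-up has
$m\le2\Delta^LD^2\le L^{(C+2)L}$ edges, so $k^L\ge m^{1-\gamma}$.

Take a field with $\Delta<|\F|\le2\Delta$, and label the children of each
vertex by distinct nonzero field elements. The root has a uniform secret in
$\{0,1\}$. An inner vertex with secret $s$ draws a uniform $P\in\mathcal P$
with $P(0)=s$, and gives the secret $P(\lambda)$ to its child labeled
$\lambda$.

There is one block for each layer $j<L$ and one extra coordinate, so the
width is $1+L|\F|^{k+1}=\exp((\log m)^{O(1)})$. For $v$ in layer $j\ge1$
with label $\lambda$, let $\sigma_v(s)$ be $\mathrm{vote}(\lambda,s)$ in
block $j-1$ and zero elsewhere. Let $\sigma_{v_0}(s)$ be supported on the
extra coordinate, with value $1$ if $s=0$ and $-1$ otherwise. A leaf with
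secret $s$ gets the constant map $\alpha\sigma_v(s)$. An inner vertex in
layer $j$ gets
\[
\chi_v(z)=\sum_{P\in\mathcal P}\mathrm{mar}_P(z_j)\,\sigma_v(P(0)),
\]
which does not depend on any secret. At most one term is nonzero. If $z$
and $z'$ have different winners, with margins $g$ and $g'$, comparing those
two coordinates gives $\|z-z'\|_\infty\ge g+g'$. In all other cases only
one term is involved. So $\chi_v$ is $1$-Lipschitz.

Only layer $j+1$ writes in block $j$. By Inequality~\eqref{eq:vote} and
induction from the leaves, a vertex in layer $j$ with secret $s$ has
$y(v)=a_v\sigma_v(s)$, where
\[
a_v\ge\alpha\Big((1-\alpha)\frac{\Delta-k}{\Delta+1}\Big)^{L-j}.
\]
Since $((\Delta-k)/(\Delta+1))^L\to1/e$, we have
$a_{v_0}\ge\alpha(1-\alpha)^L/3$ for large $L$. Inequality~\eqref{eq:fup}
gives $f(t)\le2(1-\alpha)^L$. So $a_{v_0}>\eps f(t)$, and a correct output
reveals the secret of the root.

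Only queries to leaves carry information. We claim that, in a subtree of
height $l$, the secrets of any fixed set of fewer than $(k+1)^l$ leaves
have a law that does not depend on the secret at the top. For $l=0$ the set
is empty. For $l\ge1$, at most $k$ child subtrees contain $(k+1)^{l-1}$ or
more of these leaves. The secrets of those children are independent and
uniform, whatever the secret at the top. Given the secrets of all children,
the subtrees are independent, and by induction the remaining ones
contribute a fixed law. This proves the claim.

Once the algorithm's coins are fixed, a transcript occurs exactly when a
fixed set of leaves takes fixed values. So the transcript of an adaptive
algorithm with fewer than $(k+1)^L$ queries is independent of the secret of
the root, and its success probability is at most $1/2$.
\end{proof}

\section{Conclusion}
For constant $\alpha$ and $\eps$, the optimal bound for local PageRank on
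undirected graphs extends to propagation through arbitrary Euclidean
$1$-Lipschitz maps, with error measured against the linear score. In the
maximum norm, the same task can need almost as many queries as there are
edges. Two questions remain. We do not know whether the Euclidean problem
can be solved at cost $m^{1/2}\cdot\mathrm{poly}(1/\alpha,1/\eps)$. We also
do not know whether Theorem~\ref{thm:hard}(b) holds at polynomial width.

\begin{thebibliography}{99}
\bibitem{bani} K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi,
and D. Mittal. Efficient dynamic algorithms for graph neural networks with
non-linear propagation. arXiv:2609.32929, 2026.
\bibitem{bjkk} C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear
Monte Carlo methods with polynomial runtime for Bellman equations of
discrete time high-dimensional stochastic optimal control problems.
arXiv:2303.03390, 2023.
\bibitem{bjk} C. Beck, A. Jentzen, and T. Kruse. Nonlinear Monte Carlo
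methods with polynomial runtime for high-dimensional iterated nested
expectations. arXiv:2009.13989, 2020.
\bibitem{bjy} A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time
complexity. \emph{Quantum}, 2024.
\bibitem{bj} C. Bertram and M. V. Jensen. Personalized PageRank estimation
in undirected graphs. arXiv:2602.10843, 2026.
\bibitem{gbp} M. Chen, Z. Wei, B. Ding, Y. Li, Y. Yuan, X. Du, and
J.-R. Wen. Scalable graph neural networks via bidirectional propagation.
In \emph{NeurIPS}, 2020.
\bibitem{cfkr} A. Coja-Oghlan, U. Feige, M. Krivelevich, and D. Reichman.
Contagious sets in expanders. In \emph{SODA}, 2015.
\bibitem{cwy} G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster
algorithms and optimal query complexity for PageRank and effective
resistance. arXiv:2609.12076, 2026.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation.
\emph{Operations Research}, 2008.
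\bibitem{ignn} F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui.
Implicit graph neural networks. In \emph{NeurIPS}, 2020.
\bibitem{sage} W. L. Hamilton, R. Ying, and J. Leskovec. Inductive
representation learning on large graphs. In \emph{NeurIPS}, 2017.
\bibitem{heinrich} S. Heinrich. Multilevel Monte Carlo methods. In
\emph{Large-Scale Scientific Computing}, 2001.
\bibitem{gcn} T. N. Kipf and M. Welling. Semi-supervised classification
with graph convolutional networks. In \emph{ICLR}, 2017.
\bibitem{appnp} J. Klicpera, A. Bojchevski, and S. G\"unnemann. Predict
then propagate: Graph neural networks meet personalized PageRank. In
\emph{ICLR}, 2019.
\bibitem{lm} P.-L. Lions and B. Mercier. Splitting algorithms for the sum
of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{lbg} P. Lofgren, S. Banerjee, and A. Goel. Bidirectional PageRank
estimation: From average-case to worst-case. In \emph{WAW}, 2015.
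\bibitem{page} L. Page, S. Brin, R. Motwani, and T. Winograd. The PageRank
citation ranking: Bringing order to the web. Stanford InfoLab, 1999.
\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy
aggregation in optimization under uncertainty. \emph{Math. Oper. Res.},
1991.
\bibitem{sato} R. Sato, M. Yamada, and H. Kashima. Constant time graph
neural networks. arXiv:1901.07868, 2019.
\bibitem{scarselli} F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, and
G. Monfardini. The graph neural network model. \emph{IEEE Trans. Neural
Networks}, 2009.
\bibitem{shamir} A. Shamir. How to share a secret. \emph{Commun. ACM},
1979.
\bibitem{syed} Y. Syed and G. Wang. Optimal randomized multilevel Monte
Carlo for repeatedly nested expectations. In \emph{ICML}, 2023.
\bibitem{tw} M. Thorup and H. Wang. Instance-optimality of bidirectional
PageRank estimation. arXiv:2512.16087, 2025.
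\bibitem{wang} H. Wang. Revisiting local PageRank estimation on undirected
graphs: Simple and optimal. In \emph{KDD}, 2024. arXiv:2409.08978.
\bibitem{setpush} H. Wang and Z. Wei. Estimating single-node PageRank in
$\tilde O(\min\{d_t,\sqrt m\})$ time. \emph{PVLDB}, 2023.
\bibitem{wwwy} H. Wang, Z. Wei, J.-R. Wen, and M. Yang. Revisiting local
computation of PageRank: Simple and optimal. In \emph{STOC}, 2024.
\end{thebibliography}

\end{document}
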